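\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\nn}[1]{\lVert#1\rVert}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{\bf The value of links in exponential family regression\\ with unknown mismatch error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most links in a linked file are usually correct, and methods for sparse mismatch error try to profit from this. We determine how much can be gained when the errors depend on the covariates in an unknown way. For a generalized linear model with $n$ records in $K\ge1$ known blocks and at most $k$ mismatches, we find the local asymptotic minimax risk, including its constant. If the blocks grow and $k$ exceeds a threshold, this risk is exactly that of a file from which all links within blocks have been erased. The threshold is $\sqrt n$ or, up to a logarithmic factor, $n/\sqrt K$, depending on the design. The result covers Gaussian, Poisson and Gamma regression at almost every parameter value. We also find the exact risk for blocks of fixed size. In that case links have no asymptotic value in logistic regression, and binary response is the only exponential family for which this holds at every block size. The bounds are approached by explicit estimating equations that need no model of the linkage process.
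\end{abstract}
\noindent{\it Keywords:} Record linkage, Broken Sample Problem, Generalized linear models, Minimax risk, Estimating equations

\section{Introduction}
A linked file offers the analyst two kinds of information. Blocking variables say which records could have been confused. The links say which response belongs to which covariate vector inside a block, and some of them are wrong. When linkage was done by a third party, little else may be known.

Wang, Ben-David and Slawski \cite{WBS} contrast two ways of fitting a generalized linear model (GLM) in this situation. Their own method keeps the links and absorbs $k$ mismatches into $\ell_1$-penalized offsets. The other is the method of Lahiri and Larsen (LL) \cite{LL,HL} with block averaging, which discards the links. They point out that the LL equation is then unbiased under every permutation within blocks, but that its variance is typically of order $1/K$ for $K$ blocks. It seems wasteful to discard links of which, say, $99\%$ are correct. This leaves a basic question open: what is the best accuracy available from blocks and sparsity together?

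\vskip2ex
\noindent{\bf Contributions}. We answer this question at the level of exact constants, under the assumption of the LL method that the permutation is independent of the responses given the covariates.
\begin{enumerate}
\item For growing blocks, including a single block, a vanishing fraction of mismatches does exactly as much harm as complete shuffling (Theorem \ref{main}). We identify the number of mismatches at which this happens.
\item The optimal variance has order $1/n$ if the marginal law of the response identifies the parameter to first order. Otherwise it has order $1/K$, so that the LL rate cannot be improved. In both cases, estimators that ignore the links approach the optimal constant and yield confidence intervals (Proposition \ref{upper}).
\item For blocks of fixed size we obtain the efficiency bound and the efficient estimating equation (Theorem \ref{fixed}). For binary response this equation uses only the block totals (Theorem \ref{binary}).
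\end{enumerate}
The main work is the lower bound in Theorem \ref{main}. We construct sparse permutations that conceal everything except the histogram of the responses in each block.

\vskip2ex
\noindent{\bf Related work}. Error bounds under sparse mismatches appear in \cite{SBD,WBS}, and finite-sample inference for the linear model in \cite{OI}. Mixture methods \cite{SDB,BS} rest on a model for the mismatch mechanism. Our lower bounds show that some assumption of this kind is needed to extract efficiency from the links in large blocks.

Completely shuffled data are studied under the name of broken samples \cite{DG,BH,JWX}, and also in regression with unmatched samples \cite{AB}. Estimation from many shuffled blocks is treated in \cite{BSS}. Chen et al.\ \cite{CGKK} prove upper and lower bounds of order $K^{-1/2}$ for agnostic learning from such blocks, with a lower bound that shuffles each block completely. Sums of functions of the responses, on which our estimators rest, are also the basis of \cite{JWX,GWX}. We are not aware of an earlier efficiency bound for sparse mismatches of unknown mechanism.

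Several tools are borrowed. Hiding a shift by a signed mixture of nearby distributions is familiar from contamination models \cite{KG}. Han and Niles-Weed \cite{HN} show that uniform permutation mixtures are close to product measures. We need such a statement for sparse, non-uniform permutations, and obtain it from a Hellinger form of Yau's relative entropy method \cite{Yau}. We also use optimal moment weighting \cite{Hansen}, projection onto nuisance scores \cite{BKRW}, and a discrete version of the van Trees inequality (cf.\ \cite{GL,TK}).

\subsection{Problem Statement}
The indices $1,\dots,n$ are divided into known blocks $G_1,\dots,G_K$ of size $m=n/K$. The case $K=1$ means that no blocking variable is available. The pairs $(\x_i,y_i^*)$ are i.i.d., with $\x_i\in\R^d$ and $d\ge2$ fixed. Given $\x_i$, the response $y_i^*$ has density
\[
p_\eta(y)=\exp\{\eta y-\psi(\eta)\},\qquad \eta=\x_i^\T\beta,
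\]
with respect to a base measure that is not a point mass. A known dispersion parameter is absorbed into $y$ and the base measure.

We observe the design matrix $\X$ and $y_i=y^*_{\pi(i)}$, $1\le i\le n$. The permutation $\pi$ maps each block to itself and is conditionally independent of $\y^*$ given $\X$. We call its conditional distribution the \emph{linkage law}. Let $\mathcal Q(k)$ be the set of linkage laws that move at most $k\le n$ indices.

Fix $\beta^\circ$, a contrast $c\ne0$ and a scale $\delta=\delta_n\to0$, and put
\[
\mathcal R_n(k,M)=\inf_T\ \sup_{\nn{\beta-\beta^\circ}\le M\delta}\ \sup_{\mathcal Q(k)}\ \delta^{-2}\,\E\,(T-c^\T\beta)^2 .
\]
The estimator $T$ may depend on $\beta^\circ$, $k$ and the law of $\x$. We say that \emph{the minimax risk at scale $\delta$ equals $V$} if both $\liminf_n\mathcal R_n(k,M)$ and $\limsup_n\mathcal R_n(k,M)$ tend to $V$ as $M\to\infty$.

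\vskip2ex
\noindent{\bf Outline}. Growing blocks are treated in \S\ref{sec:large} and blocks of fixed size in \S\ref{sec:fixed}. Consequences for existing methods are drawn in \S\ref{sec:comp}, and \S\ref{sec:con} concludes. Proofs are in the appendix.

\subsection{Notation}
A dot denotes differentiation in $\eta$, and $\E_\eta$ denotes expectation under $p_\eta$. The marginal density of the response is $\bar p_\beta=\E\,p_{\x^\T\beta}$, and $\bar p=\bar p_{\beta^\circ}$. In expectations over the design, $\eta$ stands for $\x^\T\beta^\circ$, and $\rho$ is its law. Integrals without a differential are taken with respect to the base measure or its products. The Hellinger distance is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Constants $C$ may change from line to line.

\section{Estimation of the regression parameter}\label{sec:large}
\subsection{Approach}
The sum of $g(y_i)$ over a block is unaffected by mismatches, whatever the function $g$. The LL method uses $g(y)=y$, and we use a complete system. Let $g_1,g_2,\dots$ be bounded functions such that $1,g_1,g_2,\dots$ are linearly independent with dense span in $L^2(\bar p)$. Suitable indicators of half-lines will do. The list is finite if the response has finite support, and ``$L\to\infty$'' then means that the whole list is used.

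Write $\mathbf g=(g_1,\dots,g_L)^\T$, $\bm\mu(\eta)=\E_\eta\mathbf g$ and $\Sigma(\eta)=\operatorname{Cov}_\eta\mathbf g$. Define the following functions of $\beta$:
\begin{align*}
\bar\Sigma&=\frac1n\sum_i\Sigma(\x_i^\T\beta),&
e_j&=\frac1{\sqrt m}\sum_{i\in G_j}\{\mathbf g(y_i)-\bm\mu(\x_i^\T\beta)\},\\
\bar D&=\frac1n\sum_i\dot{\bm\mu}(\x_i^\T\beta)\x_i^\T,&
D_j&=\frac1{\sqrt m}\sum_{i\in G_j}\{\dot{\bm\mu}(\x_i^\T\beta)\x_i^\T-\bar D\}.
\end{align*}
Our estimating functions are
\begin{equation}\label{Psi}
\Psi_1=\frac1{K\sqrt m}\sum_{j=1}^K\bar D^\T\bar\Sigma^{-1}e_j,
\qquad
\Psi_2=\frac1K\sum_{j=1}^K D_j^\T\bar\Sigma^{-1}e_j .
\end{equation}
The first fits the pooled histogram of the responses. The second exploits chance differences between the covariates of different blocks. Throughout, ``the root'' of an estimating function is the one nearest to a consistent pilot estimator. If $k=o(n)$, the ordinary GLM fit is such a pilot (see \S\ref{sec:comp}).

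\subsection{Analysis}
\noindent{\bf Assumptions and Conditions}. The following are assumed in all results.
\begin{itemize}
\item[({\bf A1})] $\x=(1,\tilde\x^\T)^\T$, where $\tilde\x$ is supported on a compact convex set and has a density that is bounded above and away from zero there. The slope part of $\beta^\circ$ is nonzero.
\item[({\bf A2})] If $J_0=[\eta_-,\eta_+]$ is the support of $\rho$, then $\psi$ is finite on an open interval containing $[\eta_--2|J_0|,\ \eta_++2|J_0|]$.
\end{itemize}
Assumption ({\bf A2}) always holds for Gaussian, Poisson and binomial response. For Gamma response it keeps the linear predictor sufficiently far from zero.

The relevant information matrices are built from the kernel
\[
\kappa_L(z,z')=\dot{\bm\mu}(z)^\T\{\E\,\Sigma(\eta)\}^{-1}\dot{\bm\mu}(z'),
\qquad \kappa=\lim_{L\to\infty}\kappa_L .
\]
By Lemma \ref{kernel}, the limit is finite and does not depend on the choice of $g_1,g_2,\dots$. With $(\x',\eta')$ an independent copy of $(\x,\eta)$, let
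\[
\I_1=\E[\kappa(\eta,\eta')\,\x\x'^\T],\qquad
\I_2=\E[\kappa(\eta,\eta)\,\x\x^\T],\qquad \N=\ker\I_1 .
\]
Define $\I_1^L,\I_2^L$ in the same way from $\kappa_L$. The same lemma shows that $\I_2$ is positive definite, and that $\N$ is the set of directions in which $\bar p_\beta$ has zero derivative at $\beta^\circ$.

\begin{prop}\label{upper}
Let $m\to\infty$, let the true parameter be $\beta_n\to\beta^\circ$, and let the permutations within blocks be arbitrary.
\begin{itemize}
\item[(a)] If $\I_1^L$ is nonsingular, the root $\hat\beta$ of $\Psi_1$ satisfies $\sqrt n(\hat\beta-\beta_n)\Rightarrow N(0,(\I_1^L)^{-1})$.
\item[(b)] If $K\to\infty$, $\I_2^L$ is nonsingular and $\tau\ge1$, the root $\hat\beta$ of $\Psi_2+\tau\Psi_1$ satisfies
\[
\sqrt K(\hat\beta-\beta_n)\Rightarrow N\big(0,\mathcal J^{-1}(\I_2^L-\I_1^L)\mathcal J^{-1}\big),
\qquad \mathcal J=\I_2^L+(\tau-1)\I_1^L .
\]
\end{itemize}
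\end{prop}
The sample versions of $\I_1^L$ and $\I_2^L$ at $\hat\beta$ are consistent. The resulting Wald intervals are therefore asymptotically valid under every linkage law.

If $\N\ne\{0\}$, put
\begin{equation}\label{V}
V(c)=\max_{v\in\N\setminus\{0\}}\frac{(c^\T v)^2}{v^\T\I_2v}.
\end{equation}
Call $v\in\N$ \emph{flat} if $\E[\x^\T v\mid\eta]=0$ and $v$ is the velocity at $\beta^\circ$ of a $C^2$ curve along which $\bar p_\beta$ is constant.
\begin{itemize}
\item[({\bf C})] The maximum in \eqref{V} is attained at a flat vector.
\end{itemize}

\begin{prop}\label{flat}
(i) For Gaussian, Poisson and Gamma response and Lebesgue-almost every $\beta^\circ$ satisfying {\rm({\bf A2})}, all vectors in $\N$ are flat.
(ii) For any exponential family, {\rm({\bf C})} holds if the law of $\tilde\x$ is rotation invariant and $c$ is orthogonal to $\beta^\circ$ and to $(1,0,\dots,0)^\T$.
\end{prop}

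We can now state the main result.

\begin{theo}\label{main}
Let $m\to\infty$, with $K\ge1$ fixed or growing.
\begin{itemize}
\item[(a)] If $\N=\{0\}$ and $k/\sqrt n\to\infty$, the minimax risk at scale $n^{-1/2}$ equals $c^\T\I_1^{-1}c$.
\item[(b)] There is a constant $C_d$, depending only on $d$, with the following property. If $\N\ne\{0\}$, condition {\rm({\bf C})} holds and
\[
\frac{k\sqrt K}{n(\log m)^{C_d}}\to\infty,
\]
then the minimax risk at scale $K^{-1/2}$ equals $V(c)$.
\end{itemize}
In both cases the risk is the same as for $k=n$, and it is approached by the estimators of Proposition \ref{upper} as $L\to\infty$ and then $\tau\to\infty$.
\end{theo}

For $K=1$, part (a) says that a linked file with somewhat more than $\sqrt n$ possible mismatches permits no greater accuracy than the two unlinked files. The links remain useful for choosing among distant roots. In part (b), $V(c)>0$ unless $c$ is orthogonal to $\N$. A block is then worth only a bounded number of records, however large it is and even though almost all of its links are correct.

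The idea of the lower bound is to steer the mismatches so that they undo the effect of a change in $\beta$ on each individual response. There are two obstacles. In part (b), the cancellation must reduce the information in a block from order $m$ to the exact constant. Moreover, mismatches come in cycles, which create dependence that could itself reveal $\beta$. We therefore do most of the steering between records with nearly equal linear predictors, where this dependence is negligible.

\section{Blocks of fixed size}\label{sec:fixed}
Now fix $m\ge2$ and condition on the design of one block, with $\eta_i=\x_i^\T\beta$. The score without mismatches and the likelihood ratio of a permutation $\sigma$ are
\[
\s=\sum_{i=1}^m\x_i\{y_i-\dot\psi(\eta_i)\},\qquad
L_\sigma=\exp\Big\{\sum_{i=1}^m(\eta_{\sigma(i)}-\eta_i)y_i\Big\}.
\]
Let $\s^\perp$ be the residual of $\s$ after projection onto the span of the functions $L_\sigma-1$ in $L^2(\bigotimes_ip_{\eta_i})$. Like the LL estimating function, it has mean zero under every permutation. Let $\s^{\rm sym}$ be the conditional expectation of $\s$ given the unordered responses, which is the score of the unlinked block. Denote their covariance matrices at $\beta^\circ$, averaged over the design, by $\I^\perp$ and $\I^{\rm sym}$.

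Every $L_\sigma-1$ is orthogonal to the symmetric functions of $\y$. Hence $\I^\perp\succeq\I^{\rm sym}$, with equality if and only if $\s^\perp$ is almost surely symmetric. Both matrices are positive definite, because for $v\ne0$ the conditional covariance $\sum_i\x_i^\T v\,\ddot\psi(\eta_i)$ of $v^\T\s$ with $\sum_iy_i$ is not almost surely zero.

\begin{theo}\label{fixed}
Let $m$ be fixed, $k/\sqrt n\to\infty$ and $k/n\to0$. Then the minimax risk at scale $K^{-1/2}$ equals $c^\T(\I^\perp)^{-1}c$.
\end{theo}

\noindent{\bf Binary response}. The value of the links is thus measured by $\I^\perp-\I^{\rm sym}$. In logistic regression it vanishes identically.

\begin{theo}\label{binary}
For binary response, $\I^\perp=\I^{\rm sym}$ for every $m$, and Theorem \ref{fixed} holds without the condition $k/n\to0$. If the response takes at least three values, then $\I^\perp\ne\I^{\rm sym}$ already for $m=2$.
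\end{theo}
For binary response, $\I^{\rm sym}$ is the Fisher information in the covariates and the number of successes of a block.

\section{Comparison to the naive, penalized and Lahiri--Larsen methods}\label{sec:comp}
\emph{The naive estimator}. The normalized GLM log-likelihoods based on $\y$ and on $\y^*$ are locally strongly concave. They differ by a linear term with coefficient $n^{-1}\sum_i\x_i(y_i-y_i^*)$, whose expected norm is $O(k/n)$. For $k=o(n)$, the naive and the mismatch-free estimators therefore differ by $O_{\mathbf P}(k/n)$.

It follows that mismatches cost nothing if $k=o(\sqrt n)$. Thus the threshold $\sqrt n$ in Theorems \ref{main}(a) and \ref{fixed} is of the right order. If $m\to\infty$ and $k=o(n/\sqrt K)$, the naive error is $o_{\mathbf P}(K^{-1/2})$. Thus the threshold in Theorem \ref{main}(b) is sharp up to the logarithmic factor.

\vskip1ex
\noindent\emph{The LL method}. Whether the rate $1/K$ found in \cite{WBS} can be improved depends on $\N$. For rotation invariant designs with $d\ge3$ it cannot, in any exponential family, by Proposition \ref{flat}(ii).

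For independent centered uniform covariates, as in the simulations of \cite{WBS}, the situation is different. With Gaussian, Poisson or Gamma response, $\bar p_\beta$ determines the law of $\x^\T\beta$. Its cumulants determine the intercept and the power sums of the squared slopes, and hence determine $\beta$ up to finitely many choices. By Proposition \ref{flat}(i), $\N=\{0\}$ for almost every $\beta^\circ$. The root of $\Psi_1$ then has variance of order $1/n$, and it is as insensitive to mismatches as the LL estimator.

\vskip1ex
\noindent\emph{Penalized offsets}. The lower bounds apply to the method of \cite{WBS} with any penalty and any block constraints. Under the conditions of Theorem \ref{main}, no such method has a smaller worst-case asymptotic risk than the best method that ignores the links. This is compatible with the gains reported in \cite{WBS}, which concern finite samples and mismatches drawn uniformly at random, overall or within blocks. Our least favorable linkage laws depend on the covariates.

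\section{Conclusion}\label{sec:con}
We have determined the exact minimax risk of post-linkage regression when only the blocks and a bound on the number of mismatches are known. Above the stated thresholds, in large blocks and in logistic regression with blocks of fixed size, links add efficiency only in combination with assumptions on how errors arise.

Some cases are not covered. They include $k$ at the thresholds, growing $d$, and the finer asymptotics of contrasts orthogonal to a nontrivial $\N$. For binomial response with growing blocks and $\N\ne\{0\}$, we have verified ({\bf C}) only for rotation invariant designs. Finally, $\I_1$ can be badly conditioned, so that large samples may be needed before Theorem \ref{main}(a) becomes accurate.

\appendix
\section{Proofs of Propositions \ref{upper} and \ref{flat}}
\subsection{Preliminaries}
Fix a compact interval $J$ that contains $J_0$ in its interior and still satisfies ({\bf A2}). Let $p_*=\min_{z\in J}p_z$. By log-concavity in $z$, the minimum is attained at an endpoint. Let $\LL$ be the Hilbert space with norm $\nn f_*^2=\int f^2/p_*$. By ({\bf A2}), $(1+|y|)^a\sup_{z\in J}p_z$ belongs to $\LL$ for every $a$, and $z\mapsto p_z$ extends to a bounded holomorphic $\LL$-valued map on a complex neighborhood of $J$. Every mixture $\nu$ of the $p_z$, $z\in J$, satisfies $\int f^2/\nu\le\nn f_*^2$.

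For intervals $J''\subset J'\subset J_0$ we have
\begin{equation}\label{doubling}
\rho(J'')\ge C^{-1}(|J''|/|J'|)^d\rho(J').
\end{equation}
Indeed, the increasing affine map of $J'$ onto $J''$ has a fixed point in $J''$. Choose a point in the support of $\tilde\x$ whose linear predictor equals this value. The homothety about it with ratio $|J''|/|J'|$ maps the part of the support over $J'$ into the part over $J''$. Now use the bounds on the density.

\begin{lem}\label{kernel}
On $J_0^2$, the kernels $\kappa_L$ converge boundedly to a kernel $\kappa$ that does not depend on $g_1,g_2,\dots$, and $\inf_z\kappa(z,z)>0$. We have $\N=\{v:\E[\x^\T v\,\dot p_\eta]=0\}$. There is a continuous map $R:J_0^2\to\LL$ with
\begin{equation}\label{R}
\int R(u,z)\,d\rho(u)=\dot p_z,\qquad
\int\Big\{\int\frac{R(u,z)R(u,z')}{p_u}\Big\}d\rho(u)=\kappa(z,z').
\end{equation}
For every $\epsilon>0$ there are finitely many points $z_e\in J_0$ and polynomials $\phi_e$ such that $\tilde R(u,z)=\sum_e\phi_e(u,z)\dot p_{z_e}$ satisfies $\sup_{u,z}\nn{\tilde R(u,z)-R(u,z)}_*\le\epsilon$.
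\end{lem}
This lemma and those of the next section are proved in Appendix \ref{tech}.

We also use a standard fact on estimating equations. Suppose that $\beta_n\to\beta^\circ$ and
\begin{equation}\label{Z}
\delta^{-1}\Psi(\beta_n)\Rightarrow N(0,S),\qquad
-\nabla\Psi(\beta_n)\to\mathcal J\ \text{in probability},\qquad
\sup\nn{\nabla^2\Psi}=O_{\mathbf P}(1),
\end{equation}
where $\mathcal J$ is positive definite and the supremum is over a fixed ball about $\beta^\circ$. With probability close to one, $\beta\mapsto\beta+\mathcal J^{-1}\Psi(\beta)$ is then a contraction of a small fixed ball about $\beta_n$. Its fixed point is the root $\hat\beta$, and a Taylor expansion gives $\delta^{-1}(\hat\beta-\beta_n)\Rightarrow N(0,\mathcal J^{-1}S\mathcal J^{-1})$.

If \eqref{Z} holds along all sequences of parameters and of linkage laws in $\mathcal Q(k)$, then
\begin{equation}\label{clip}
\limsup_n\mathcal R_n(k,M)\le c^\T\mathcal J^{-1}S\mathcal J^{-1}c .
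\end{equation}
To see this, use $\beta^\circ$ as the pilot and project $c^\T\hat\beta$ onto the interval $c^\T\beta^\circ\pm M\delta\nn c$. The projection does not increase the loss and makes the normalized loss bounded. Then apply weak convergence along a nearly least favorable sequence.

\subsection{Proof of Proposition \ref{upper}}
The functions \eqref{Psi} do not depend on $\pi$, so we take $\y=\y^*$. For $\Psi_1$, the law of large numbers and the central limit theorem for bounded variables give \eqref{Z} with $\delta=n^{-1/2}$ and $S=\mathcal J=\I_1^L$. This proves (a).

For (b), evaluate at $\beta_n$. Given $\X$, the $e_j$ are independent and centered with bounded fourth moments. Their conditional covariances tend to $\E\Sigma(\eta)$ in every $L^p$. The $D_j$ are i.i.d.\ normalized sums of bounded centered variables, minus their average over $j$. They have bounded moments of all orders, and
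\[
K^{-1}\sum_jD_j^\T\bar\Sigma^{-1}D_j\to\I_2^L-\I_1^L\quad\text{in probability}.
\]
Lyapunov's theorem, applied conditionally on $\X$, gives $\sqrt K\Psi_2\Rightarrow N(0,\I_2^L-\I_1^L)$. Also $\sqrt K\Psi_1=O_{\mathbf P}(m^{-1/2})$.

We have $\sum_jD_j=0$ and $-\nabla e_j=D_j+\sqrt m\bar D$. Hence $-\nabla\Psi_2$ equals the average displayed above plus a conditionally centered term of order $O_{\mathbf P}(K^{-1/2})$.

Finally, $\Psi_2$ is unchanged if $e_j$ is replaced by $e_j-K^{-1}\sum_le_l$. These vectors, the $D_j$, and all their derivatives have bounded second moments, uniformly for $\beta$ near $\beta^\circ$. By the Sobolev embedding theorem, so do their suprema over a ball. The last condition in \eqref{Z} follows. \qed

\subsection{Proof of Proposition \ref{flat}}
(i) Let $v\in\N$. By Lemma \ref{kernel}, $\E[\x^\T v\,\dot f(\eta)]=0$ for $f(z)=e^{jz-\psi(z)}$, $j=0,1,2,\dots$. In the Gaussian and Gamma cases this uses continuity in $y$. These functions span a dense subspace of $C^1(J_0)$, so $\E[\x^\T v\mid\eta]=0$.

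Locally, $\beta\mapsto\bar p_\beta\in\LL$ is real analytic. The rank of its differential is therefore locally constant outside a null set. At a point $\beta^\circ$ outside this set, compose the map with the orthogonal projection onto the range of its differential at $\beta^\circ$. Near $\beta^\circ$ the result is a submersion whose differential has the same kernel as that of $\bar p_\beta$. Its level set is a smooth manifold with tangent space $\N$, and $\bar p_\beta$ is constant along curves in it.

(ii) The reflection that sends $c$ to $-c$ preserves $\eta$ and the law of $\x$. Hence $\E[\x^\T c\mid\eta]=0$, so that $c\in\N$, and $c$ is an eigenvector of $\I_2$. The maximum in \eqref{V} is thus attained at $c$. Rotating the slope part of $\beta^\circ$ towards $c$ gives the required curve. \qed

\section{Proof of Theorem \ref{main}}
The upper bound in (a) follows from Proposition \ref{upper} and \eqref{clip} as $L\to\infty$. In (b), the condition on $k\le n$ forces $K\to\infty$, and the limiting covariance in Proposition \ref{upper} is at most $\mathcal J^{-1}$. Letting $L\to\infty$ bounds the risk by
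\[
\max_v\{2c^\T v-v^\T\I_2v-(\tau-1)v^\T\I_1v\},
\]
which decreases to $V(c)$ as $\tau\to\infty$. The rest of this section proves the lower bounds.

\subsection{Three tools}
A \emph{shuffle} is a jump process on the time interval $[0,1]$. At rate $\alpha_\sigma(t)\ge0$, continuous in $t$, it replaces the current vector $(y_i)_{i\le m}$ by $(y_{\sigma(i)})_{i\le m}$. If $\sigma f$ denotes the image of a density $f$ under this move, densities evolve by
\[
\partial_tf=\mathcal L_tf,\qquad \mathcal L_tf=\sum_\sigma\alpha_\sigma(t)(\sigma f-f).
\]
We write $U_{s,t}$ for the evolution from time $s$ to time $t$. It is a Markov kernel and so does not increase $H$.

The \emph{marginal generator} $\Gamma$ is the matrix with zero row sums and $\Gamma_{ij}=\sum_{\sigma(i)=j}\alpha_\sigma$ for $i\ne j$. For a vector $\nu=(\nu_i)$ of positive densities with product $\nu^\otimes$, expanding $\sigma\nu^\otimes/\nu^\otimes$ gives
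\begin{equation}\label{expand}
\frac{\mathcal L\nu^\otimes}{\nu^\otimes}=\sum_i\frac{(\Gamma\nu)_i}{\nu_i}(y_i)+W,
\qquad
W=\sum_\sigma\alpha_\sigma\sum_{|E|\ge2}\ \prod_{i\in E}\Big(\frac{\nu_{\sigma(i)}}{\nu_i}(y_i)-1\Big),
\end{equation}
where $E$ runs over subsets of $\{1,\dots,m\}$. Products over different sets $E$ are orthogonal in $L^2(\nu^\otimes)$.

\begin{lem}\label{cycles}
Let $S$ be a set of $s\ge3$ indices and let $P_S$ be the matrix that averages over $S$. Let $A$ be an $S\times S$ matrix with zero row and column sums and $|A_{ij}|\le b/s$. There are rates on cycles of length two and three in $S$, affine in $A$ and with sum at most $4bs$, whose marginal generator is $A+3b(P_S-I)$. If $\int(\nu_j-\nu_i)^2/\nu_i\le\Delta^2$ for all $i,j\in S$, then $\nn W_{L^2(\nu^\otimes)}\le Cb(\Delta^2+\Delta^3)$.
\end{lem}

\begin{lem}\label{duhamel}
Let $f_t$ be positive densities that are pointwise $C^1$ in $t$. For every shuffle,
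\[
H(U_{s,t}f_s,f_t)\le\frac12\int_s^t\Big\{\int\frac{(\partial_uf_u-\mathcal L_uf_u)^2}{f_u}\Big\}^{1/2}du .
\]
\end{lem}

\begin{lem}\label{chain}
Let $N\ge2$, $\xi>0$, and let $\mathbf P_0,\dots,\mathbf P_N$ satisfy $H(\mathbf P_\ell,\mathbf P_{\ell+1})\le\bar H$. For every statistic $T$, the quantity $\mathcal R=\max_\ell\E_\ell(T-\ell\xi)^2$ satisfies
\[
2\sqrt{\mathcal R}+\xi\ge\xi\,(\bar H^2+10/N^2)^{-1/2}.
\]
\end{lem}

\subsection{The least favorable linkage laws}
In case (a), let $\delta=n^{-1/2}$, $\I=\I_1$ and $v\propto\I_1^{-1}c$. In case (b), let $\delta=K^{-1/2}$ and $\I=\I_2$, and let $v$ be the flat maximizer in \eqref{V}. Normalize $v$ so that $\nn v=1/2$. We may assume $c^\T v>0$.

Fix $M$, an integer $N\ge2$ and $\epsilon\in(0,1)$. Let $\beta(t)$, $0\le t\le1$, be the point with parameter $M\delta t$ on a curve through $\beta^\circ$ with velocity $v$. The curve is a straight line in (a) and the curve from the definition of flatness in (b). For large $n$ we have $\nn{\beta(t)-\beta^\circ}\le M\delta$.

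We use an integer $r\to\infty$. The symbol $\Lambda$ denotes a power of $r$ whose exponent depends only on $d$ and is increased finitely many times. For large $n$ it absorbs all constants, including those that depend on $\epsilon$. Constants $C$ may depend on $M$ but not on $\epsilon$ or $N$. In (b), take $r=\lceil\log m\rceil$ and $C_d$ sufficiently large. In (a), let $r\le\log m$ grow sufficiently slowly. Then in both cases
\begin{equation}\label{budget}
n\delta\Lambda=o(k),\qquad\text{and hence}\qquad\delta\Lambda\to0 .
\end{equation}

Steps 1--4 concern one block, indexed by $1,\dots,m$. Put
\[
\eta_i(t)=\x_i^\T\beta(t),\quad a_i(t)=\partial_t\eta_i(t),\quad
p_i(t)=p_{\eta_i(t)},\quad p_i'(t)=a_i(t)\dot p_{\eta_i(t)} .
\]
We write $\eta_i$ and $a_i=M\delta\x_i^\T v$ for the values at $t=0$. Then
\begin{equation}\label{small}
|a_i(t)|+|\eta_i(t)-\eta_i|\le C\delta,\qquad
|a_i(t)-a_i|+\nn{p_i'(t)-p_i'(0)}_*\le C\delta^2 .
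\end{equation}
In (b), flatness has two consequences. The $a_i$ are independent and centered given $\eta_1,\dots,\eta_m$, and $\E\,p_i'(t)=0$ for all $t$. All estimates below are uniform in $t$.

\vskip1ex
\noindent{\bf Step 1: strata}. Cut $J_0$ into $r^{5+4d}$ intervals of equal length $h$, and cut each of them into $16r^2$ equal \emph{cells}. A \emph{stratum} $S$ is the set of indices $i$ for which $\eta_i$ lies in one of the intervals, denoted by $J_S$. Let $J_S^+$ be $J_S$ extended by one cell length on each side.

Call the design \emph{good} if every cell contains between half and twice its expected number of the $\eta_i$. In (b), require in addition that
\begin{equation}\label{partial}
\Big|\sum_{i:\,\eta_i\in J'}a_i\Big|\le\delta m^{2/3}\quad\text{for all intervals }J' .
\end{equation}
By \eqref{doubling}, each cell has probability at least $1/\Lambda$. Apply Chernoff's bound to the cell counts, and Hoeffding's inequality, conditionally on the $\eta_i$, to the at most $m^2$ sums in \eqref{partial}. This shows that the design is good with probability $1-o(m^{-2})$. On good designs $|S|\ge m/\Lambda$.

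\begin{lem}\label{weights}
For a good design and each stratum $S$, there are polynomials $w_j(z)$, $j\in S$, with coefficients continuous in $t$, such that for all $z\in J_S^+$ we have $\sum_jw_j(z)=0$ and
\[
|w_j(z)|\le\frac{Cr^{2+2d}}{h|S|},\qquad|\dot w_j(z)|\le\frac\Lambda m,\qquad
\Big\|\sum_{j\in S}w_j(z)p_j(t)-\dot p_z\Big\|_*\le e^{-2r}.
\]
\end{lem}

\noindent{\bf Step 2: the steering matrix}. Take $\tilde R$ from Lemma \ref{kernel}. The part of $p_i'$ that we leave uncancelled is
\[
\tilde R_i=\frac1m\sum_la_l\tilde R(\eta_i,\eta_l).
\]
On a good design, define $m\times m$ matrices
\[
F_{ij}=a_i(t)\,w_j(\eta_i(t)),\qquad
Z_{ij}=\sum_e\Big\{\frac1m\sum_la_l\phi_e(\eta_i,\eta_l)\Big\}w_j(z_e).
\]
The weights in $F$ are those of the stratum of $i$, and the weights in $Z$ are those of a stratum whose interval contains $z_e$. They are set to zero outside that stratum. Both matrices have zero row sums. By Lemma \ref{weights},
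\begin{equation}\label{approx}
\nn{(Fp)_i-p_i'}_*+\nn{(Zp)_i-\tilde R_i}_*\le\Lambda\delta e^{-2r}.
\end{equation}
Let $P$ average over the block and let $P_1$ average within strata. Define
\[
A=(I-P)(F-Z)=A_1+A_2,\qquad A_1=(I-P_1)F,\qquad A_2=(I-P)(P_1F-Z).
\]
The matrices $A_1$ and $A_2$ have zero row and column sums. The matrix $A_1$ is block diagonal with respect to the strata, and its entries in stratum $S$ are bounded by $b_1/|S|$. The entries of $A_2$ are bounded by $b_2/(2m)$. Here
\begin{equation}\label{b}
b_1=\frac{C\delta r^{2+2d}}h,\qquad
b_2=\begin{cases}\Lambda\delta&\text{in (a)},\\ \Lambda\delta(m^{-1/3}+\delta)&\text{in (b)}.\end{cases}
\end{equation}
Only the last bound needs an argument. An entry of $P_1F$ has the form $|S|^{-1}\sum_{l\in S}a_l(t)w_j(\eta_l(t))$. By \eqref{small}, replacing $a_l(t),\eta_l(t)$ by $a_l,\eta_l$ changes it by at most $\Lambda\delta^2/m$. Summation by parts with \eqref{partial} bounds the remaining expression by $\Lambda\delta m^{-4/3}$. The same summation by parts bounds the entries of $Z$, because the $\phi_e$ are fixed polynomials.

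\vskip1ex
\noindent{\bf Step 3: the uncancelled information}. We claim that
\begin{equation}\label{first}
\E\Big[\mathbf 1_{\rm good}\sum_i\int\frac{(p'-Ap)_i^2}{p_i(t)}\Big]
\le\frac{M^2v^\T\I v+C\epsilon+o(1)}K .
\end{equation}
For elements $f_l\in\LL$ that depend only on $\eta_1,\dots,\eta_m$, we have
\begin{equation}\label{avg}
m\,\E\Big\|\frac1m\sum_la_lf_l\Big\|_*^2\le\frac CK\max_l\E\nn{f_l}_*^2 .
\end{equation}
In (a) this follows from the triangle inequality and $m\delta^2=1/K$. In (b) it follows from conditional orthogonality and $\delta^2=1/K$.

By \eqref{approx}, and up to an error whose total squared norm is at most $m\Lambda\delta^2e^{-4r}=o(1/K)$, the function $(p'-Ap)_i$ equals
\[
\tilde R_i+\frac1m\sum_l\{p_l'(t)-p_l'(0)\}+\frac1m\sum_la_lf_l,
\qquad f_l=\dot p_{\eta_l}-\frac1m\sum_j\tilde R(\eta_j,\eta_l).
\]
These three terms are defined for all designs, so we drop the indicator and bound their contributions to \eqref{first} separately.

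The second term contributes at most $Cm\delta^4$ in (a). In (b) it is an average of centered i.i.d.\ elements and contributes at most $C\delta^4$. Both bounds are $o(1/K)$. The first identity in \eqref{R} gives $\E\nn{f_l}_*^2\le2\epsilon^2+C/m$. By \eqref{avg}, the third term contributes at most $(C\epsilon^2+o(1))/K$.

The first term lies in a fixed finite-dimensional subspace of $\LL$. On that subspace the quadratic form $f\mapsto\int f^2/p_z$ is positive definite and continuous in $z\in J$. We may therefore replace the denominator $p_i(t)$ by $p_{\eta_i}$ at the cost of a factor $1+o(1)$. By \eqref{avg}, we may then replace $\tilde R$ by $R$, changing the square root of the contribution by at most $C\epsilon/\sqrt K$. What remains is
\[
\frac1{m^2}\sum_{i,l,l'}\E\Big[a_la_{l'}\int\frac{R(\eta_i,\eta_l)R(\eta_i,\eta_{l'})}{p_{\eta_i}}\Big].
\]
Each summand is $O(\delta^2)$. In (a), the triples of distinct indices dominate, and the second identity in \eqref{R} gives $m\delta^2(M^2v^\T\I_1v+o(1))$. In (b), the terms with $l\ne l'$ vanish, and the same identity gives $\delta^2(M^2v^\T\I_2v+o(1))$. The triangle inequality now yields \eqref{first}.

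\vskip1ex
\noindent{\bf Step 4: two shuffles}. Put
\[
B=3b_1(P_1-I)+3b_2(P-I),\qquad \nu(t)=e^{tB}p(t).
\]
The matrix $e^{tB}$ is doubly stochastic. It commutes with $A_1$, because multiplying $A_1$ by $P$ or $P_1$ on either side gives zero. The matrix $e^{tB}A_2e^{-tB}$ has zero row and column sums. Since $b_1+b_2\to0$, its entries are bounded by $b_2/m$ for large $n$.

The \emph{steered shuffle}, with evolution $U$, is obtained by adding two sets of rates from Lemma \ref{cycles}. The first uses $A_1$ and $b_1$ in each stratum. The second uses $e^{tB}A_2e^{-tB}$ and $b_2$ in the whole block. The marginal generator is $\Gamma=B+e^{tB}Ae^{-tB}$, so that
\[
\partial_t\nu-\Gamma\nu=e^{tB}(p'-Ap).
\]
By \eqref{expand}, orthogonality, and the joint convexity of $(f,g)\mapsto f^2/g$,
\begin{equation}\label{speed}
\int\frac{(\partial_t\nu^\otimes-\mathcal L_t\nu^\otimes)^2}{\nu^\otimes}
\le\sum_i\int\frac{(p'-Ap)_i^2}{p_i(t)}+\nn W^2_{L^2(\nu^\otimes)} .
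\end{equation}
For $i,j$ in the same stratum, $\nu_i-\nu_j=e^{-3t(b_1+b_2)}(p_i-p_j)$. Lemma \ref{cycles} thus applies with $\Delta=Ch$ in each stratum, and with $\Delta=C$ in the whole block. The contributions of different strata are orthogonal. By \eqref{budget}, \eqref{b} and the choice of $h$,
\begin{equation}\label{second}
\nn W^2_{L^2(\nu^\otimes)}\le Ch^{-1}b_1^2h^4+Cb_2^2\le C\delta^2/r+Cb_2^2=o(1/K).
\end{equation}

The \emph{idle shuffle}, with evolution $U^0$, uses the same $b_1,b_2$ with $A_1=A_2=0$. Its marginal generator is $B$. For fixed $t$, apply Lemma \ref{duhamel} to the path $u\mapsto(e^{uB}p(t))^\otimes$. Only the term $W$ remains, and it satisfies \eqref{second}. Hence, uniformly over good designs,
\begin{equation}\label{idle}
H\big(U^0_{0,t}\,p(t)^\otimes,\ \nu(t)^\otimes\big)=o(K^{-1/2}).
\end{equation}

\noindent{\bf Step 5: a chain of hypotheses}. Let $t_\ell=\ell/N$. Under $\mathbf P_\ell$ the parameter is $\beta(t_\ell)$ and the blocks are permuted independently. In a block with good design, run the idle shuffle up to time $t_\ell$ and the steered shuffle from $t_\ell$ to $1$. In other blocks use the identity. The rates depend only on the covariates, so this is a linkage law.

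In a good block, the conditional density of the responses is $q_\ell=U_{t_\ell,1}U^0_{0,t_\ell}p(t_\ell)^\otimes$. By \eqref{idle} and the contraction property,
\[
H(q_\ell,q_{\ell+1})\le H\big(U_{t_\ell,t_{\ell+1}}\nu(t_\ell)^\otimes,\ \nu(t_{\ell+1})^\otimes\big)+o(K^{-1/2}).
\]
We bound the mean square of the right-hand side by Lemma \ref{duhamel}, \eqref{first}, \eqref{speed} and \eqref{second}. For other designs the squared distance is at most $Cm\delta^2$, and these designs have probability $o(m^{-2})$. Since $H^2$ is subadditive over independent blocks,
\begin{equation}\label{neighbors}
H^2(\mathbf P_\ell,\mathbf P_{\ell+1})\le\frac{M^2v^\T\I v+C\epsilon+o(1)}{4N^2}.
\end{equation}

Each jump moves at most three indices. The expected number of mismatches is therefore at most $12n(b_1+b_2)$, which is $o(k)$ by \eqref{budget}. Replace $\pi$ by the identity whenever it moves more than $k$ indices. The linkage laws now belong to $\mathcal Q(k)$. Each $\mathbf P_\ell$ has changed by $o(1)$ in total variation, so \eqref{neighbors} still holds.

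Finally, $\delta^{-1}c^\T(\beta(t_\ell)-\beta^\circ)=\ell\xi+o(1)$ with $\xi=Mc^\T v/N$. Apply Lemma \ref{chain}, let $n\to\infty$, and then let $N\to\infty$ and $\epsilon\to0$. This gives
\begin{equation}\label{final}
\liminf_n\mathcal R_n(k,M)\ge\frac{(c^\T v)^2}{v^\T\I v+40/M^2}.
\end{equation}
As $M\to\infty$, the right-hand side tends to $c^\T\I_1^{-1}c$ in (a) and to $V(c)$ in (b). \qed

\section{Proofs of Theorems \ref{fixed} and \ref{binary}}
\subsection{Proof of Theorem \ref{fixed}}
Let $\delta=K^{-1/2}$, and let $(\X_j,\y_j)$ be the data of block $j$.

\emph{Upper bound}. The Gram matrix of the functions $L_\sigma-1$ is analytic in $(\eta_1,\dots,\eta_m)$ on the interior of $J^m$. It has constant rank on an open subset $O$ of full measure, and its pseudo-inverse is smooth there. Thus on $O$ the function $\s^\perp$ equals $\s$ minus a combination of the $L_\sigma-1$ with smooth coefficients. For a smooth $\chi:O\to[0,1]$ with compact support, set
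\[
\Psi(\beta)=\frac1K\sum_j\chi(\X_j\beta)\,\s^\perp_\beta(\X_j,\y_j).
\]
At the true parameter and given $(\X,\pi)$, the summands are independent and centered. By ({\bf A2}) they have uniformly bounded moments of some order greater than two. Their first two derivatives in $\beta$ have an envelope that is integrable uniformly over permutations.

All but $o(K)$ blocks are free of mismatches. The limiting covariance and Jacobian are therefore those of the mismatch-free model. Differentiating $\E_\beta[\s^\perp_\beta\mid\X_j]=0$ identifies the Jacobian, and we obtain \eqref{Z} with
\[
S=\E[\chi^2\s^\perp\s^{\perp\T}],\qquad
\mathcal J=\E[\chi\,\s^\perp\s^\T]=\E[\chi\,\s^\perp\s^{\perp\T}].
\]
The vector $\X_j\beta^\circ$ has a density, so both matrices tend to $\I^\perp$ as $\chi\uparrow1$ on $O$. Now use \eqref{clip}.

\emph{Lower bound}. Take $v\propto(\I^\perp)^{-1}c$ with $\nn v=1/2$, and let $\beta(t)=\beta^\circ+M\delta tv$. By discarding the projection coefficients on designs where they are large, we find bounded functions $\gamma_\sigma(\X_j)$ such that at $\beta^\circ$
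\[
\E\Big\{v^\T\s+\sum_{\sigma\ne\rm id}\gamma_\sigma(L_\sigma-1)\Big\}^2\le v^\T\I^\perp v+\epsilon .
\]
Choose $\omega$ with $\delta=o(\omega)$ and $\omega=o(k/n)$. At parameter $\beta(t)$, apply $\sigma\ne\rm id$ to block $j$ with probability $\omega+M\delta t\gamma_\sigma(\X_j)$, independently over blocks. These are valid probabilities for large $n$, and the expected number of mismatches is $O(n\omega)=o(k)$.

The conditional density $f_t$ of a block satisfies $f_t\ge(1-o(1))p(t)^\otimes$ and
\[
\frac{\partial_tf_t}{M\delta}=p(t)^\otimes\Big\{v^\T\s+\sum_{\sigma\ne\rm id}\gamma_\sigma(L_\sigma-1)\Big\}+O(\omega).
\]
Here $\s$ and $L_\sigma$ are evaluated at $\beta(t)$, and the remainder is measured in $L^2(1/p_*^{\otimes m})$. By continuity in $\beta$,
\[
\E\int(\partial_tf_t)^2/f_t\le M^2(v^\T\I^\perp v+\epsilon+o(1))/K .
\]
Lemma \ref{duhamel} with zero rates gives \eqref{neighbors} with $\I=\I^\perp$. The end of Step 5 then gives \eqref{final}. This argument did not use $k/n\to0$. \qed

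\subsection{Proof of Theorem \ref{binary}}
Code the binary response as $0$ or $1$. The success probabilities $\mu_1,\dots,\mu_m$ in a block are almost surely distinct. Let $g$ be a coordinate of $\s^\perp$, and let $F(z)$ be its expectation under independent Bernoulli$(z_i)$ responses. The polynomial $F$ is affine in each variable and agrees with $g$ on $\{0,1\}^m$. It vanishes at every rearrangement of $(\mu_1,\dots,\mu_m)$. We can write
\[
F(z_1,z_2,z_3,\dots,z_m)-F(z_2,z_1,z_3,\dots,z_m)=(z_1-z_2)\,Q(z_3,\dots,z_m),
\]
where $Q$ is affine in each variable. It vanishes whenever its arguments are distinct members of $\{\mu_1,\dots,\mu_m\}$.

Fix all arguments of $Q$ but the last at distinct members of this set. At least two values remain for the last argument, so both coefficients of $Q$ in that variable vanish. By induction on the number of variables, $Q=0$. The same holds for every pair of coordinates, and hence $g$ is symmetric.

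It follows that $\I^\perp=\I^{\rm sym}$. By continuity, $\s^\perp$ is symmetric on all of $O$. The estimating function in the previous proof then does not depend on $\pi$, so the upper bound holds for every $k$.

Now let $m=2$ in a general family, and put $u=y_1-y_2$ and $\zeta=\eta_1-\eta_2\ne0$. Then $\s^\perp=\s-\gamma(e^{-\zeta u}-1)$ for some vector $\gamma$, and
\[
\s^\perp(y_1,y_2)-\s^\perp(y_2,y_1)=(\x_1-\x_2)u+2\gamma\sinh(\zeta u).
\]
If this vanishes almost surely, then $\sinh(\zeta u)/u$ is constant over the nonzero differences $u$ of support points. This ratio is strictly monotone in $|u|$. Three support points give at least two different values of $|u|$, so $\s^\perp$ is not symmetric. \qed

\section{Proofs of technical lemmas}\label{tech}
\noindent\emph{Proof of Lemma \ref{kernel}}.
Let $\mathcal H$ be the space of centered functions in $L^2(\bar p)$, and put $\mathcal Kg=\E[\E_\eta g\mid y]$. The integrals $\int p_z^2/\bar p$ are bounded over $z\in J_0$. Hence $\mathcal K$ is a positive Hilbert--Schmidt operator, and it maps $\mathcal H$ boundedly into $L^\infty$. The form
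\[
[g,g']=\langle g,(I-\mathcal K)g'\rangle_{L^2(\bar p)}=\E\operatorname{Cov}_\eta(g,g')
\]
is strictly positive because every $p_z$ is positive. By compactness, $I-\mathcal K$ is invertible, and this form is an equivalent inner product.

In this inner product, $f_z=(I-\mathcal K)^{-1}(\dot p_z/\bar p)$ represents the functional $g\mapsto\int g\dot p_z$. It is continuous in $z$. The number $\kappa_L(z,z')$ is the inner product of the projections of $f_z$ and $f_{z'}$ onto the span of the centered $g_1,\dots,g_L$. It thus converges boundedly to $\kappa(z,z')=[f_z,f_{z'}]$. Testing against the centered function $y$ gives $\kappa(z,z)\ge\ddot\psi(z)^2/\E\ddot\psi(\eta)$. Since $v^\T\I_1v$ is the squared norm of $\E[\x^\T v\,f_\eta]$, the description of $\N$ follows.

Define $R(u,z)=(f_z-\E_uf_z)p_u$. Its $\rho$-integral over $u$ is $(f_z-\mathcal Kf_z)\bar p=\dot p_z$. The second identity in \eqref{R} is the definition of $[\cdot,\cdot]$. For continuity, write
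\[
R(u,z)=\dot p_z\,p_u/\bar p+(\mathcal Kf_z-\E_uf_z)p_u .
\]
We have $p_{u'}(y)\ge C^{-1}p_u(y)$ for $|u'-u|\le1/(1+|y|)$, so \eqref{doubling} gives $p_u/\bar p\le C(1+|y|)^d$. The first term is then continuous in $\LL$ by dominated convergence. The second is continuous because $\mathcal K$ maps boundedly into $L^\infty$.

Suppose $f\in\LL$ is orthogonal to all $\dot p_z$, $z\in J_0$. Then $\E_z(f/p_*)$ is constant on $J_0$, and $f/p_*$ is constant by uniqueness of Laplace transforms. The closed span of the $\dot p_z$ is therefore $\{f\in\LL:\int f=0\}$, which contains the compact range of $R$. Project $R$ onto the span of sufficiently many $\dot p_{z_e}$ and approximate the continuous coefficients by polynomials. \qed

\vskip2ex
\noindent\emph{Proof of Lemma \ref{cycles}}.
Put $\hat A_{ij}=A_{ij}+b/s\in[0,2b/s]$. All row and column sums of $\hat A$ equal $b$. For each ordered triple $(i,j,l)$ of distinct indices, add the rate $\hat A_{ij}/s$ to the cycle $i\mapsto j\mapsto l\mapsto i$. Give the transposition of $i$ and $j$ the rate
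\[
(2\hat A_{ij}+2\hat A_{ji}+\hat A_{ii}+\hat A_{jj})/s .
\]
The three-cycles contribute to $\Gamma_{ij}$ the amount
\[
\frac1s\sum_{l\ne i,j}(\hat A_{ij}+\hat A_{jl}+\hat A_{li})
=\frac{(s-2)\hat A_{ij}+2b-2\hat A_{ji}-\hat A_{ii}-\hat A_{jj}}s .
\]
Adding the transposition gives $\Gamma_{ij}=A_{ij}+3b/s$. The total rate is at most $2bs+6b\le4bs$.

The cycles containing a given pair have total rate at most $12b/s$, and those containing a given triple have total rate at most $12b/s^2$. By orthogonality,
\[
\nn W^2_{L^2(\nu^\otimes)}\le s^2(12b\Delta^2/s)^2+s^3(12b\Delta^3/s^2)^2 ,
\]
which gives the stated bound. \qed

\vskip2ex
\noindent\emph{Proof of Lemma \ref{duhamel}}.
Let $g_u=U_{s,u}f_s$ and $\varphi(g,f)=(\sqrt g-\sqrt f)^2$. Convexity of $\varphi$ gives, pointwise,
\[
\partial_u\varphi(g_u,f_u)\le\sum_\sigma\alpha_\sigma\{\varphi(\sigma g_u,\sigma f_u)-\varphi(g_u,f_u)\}
+\big(1-\sqrt{g_u/f_u}\big)(\partial_uf_u-\mathcal L_uf_u).
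\]
Each term in braces integrates to zero over $\y$. Let $e(u)$ be the square root that is integrated over $u$ in the statement, which we may assume to be integrable. Integration over $u$ and $\y$ and the Cauchy--Schwarz inequality yield
\[
H^2(g_t,f_t)\le\Phi(t):=\int_s^tH(g_u,f_u)e(u)\,du .
\]
Hence $\Phi'\le e\sqrt\Phi$ almost everywhere, and $\sqrt{\Phi(t)}\le\frac12\int_s^te(u)\,du$. \qed

\vskip2ex
\noindent\emph{Proof of Lemma \ref{chain}}.
Assume $\mathcal R<\infty$. Let $f_\ell$ be densities of $\mathbf P_\ell$, and put $\varphi_\ell=\sqrt{2/N}\sin(\pi\ell/N)$ and $u_\ell=\varphi_\ell\sqrt{f_\ell}$, where $\pi$ now denotes the circle constant. Then $\sum_\ell\varphi_\ell^2=1$ and $u_0=u_N=0$. Summation by parts gives
\[
\xi=\sum_{\ell=0}^{N-1}\int(T-\ell\xi-\xi/2)(u_{\ell+1}+u_\ell)(u_{\ell+1}-u_\ell).
\]
By the Cauchy--Schwarz and triangle inequalities, the right-hand side is at most $(2\sqrt{\mathcal R}+\xi)\{\sum_\ell\int(u_{\ell+1}-u_\ell)^2\}^{1/2}$. Finally,
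\[
\sum_\ell\int(u_{\ell+1}-u_\ell)^2
=\sum_\ell(\varphi_{\ell+1}-\varphi_\ell)^2+\sum_\ell\varphi_\ell\varphi_{\ell+1}H^2(\mathbf P_\ell,\mathbf P_{\ell+1}),
\]
which is at most $4\sin^2(\pi/2N)+\bar H^2\le10/N^2+\bar H^2$. \qed

\vskip2ex
\noindent\emph{Proof of Lemma \ref{weights}}.
Let $Q$ be a polynomial of degree at most $r$, and let $\nn\cdot_\infty$ be the supremum norm on $J_S^+$. The classical inequality of A.~Markov states that $\nn{\dot Q}_\infty\le2r^2\nn Q_\infty/|J_S^+|$.

For a cell $e$ of $J_S$ containing $m_e$ indices, let $\bar Q_e$ be the average of $Q(\eta_j(t))$ over these indices. By \eqref{budget} and \eqref{small}, $|\eta_j(t)-\eta_j|\le h/(16r^2)$ for large $n$. Every point of $J_S^+$ is therefore within $3h/(16r^2)$ of all the points $\eta_j(t)$ belonging to some cell. Markov's inequality gives $\nn Q_\infty\le2\max_e|\bar Q_e|$, and hence
\[
|\dot Q(z)|\le\frac{4r^2}h\Big(\sum_e\bar Q_e^2\Big)^{1/2},\qquad z\in J_S^+ .
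\]
It follows that there are numbers $u_e(z)$ with $\dot Q(z)=\sum_eu_e(z)\bar Q_e$ for all $Q$. The solution of least Euclidean norm has norm at most $4r^2/h$. It is a polynomial in $z$ of degree less than $r$. It is continuous in $t$ because $Q\mapsto(\bar Q_e)_e$ is injective.

Put $w_j=u_e/m_e$ for $j$ in cell $e$. Taking $Q=1$ shows $\sum_jw_j=0$. On a good design, \eqref{doubling} gives $m_e\ge C^{-1}r^{-2d}|S|$, which proves the bound on $w_j$. Markov's inequality then gives the bound on $\dot w_j$.

By holomorphy, the $\LL$-valued Taylor polynomial of degree $r$ of $z\mapsto p_z$ at the center of $J_S$ approximates this map and its derivative within $(Ch)^r$ on $J_S^+$. The weights differentiate this polynomial exactly, and $\sum_j|w_j(z)|\le\Lambda$. The error in the last assertion is thus at most $\Lambda(Ch)^r$, which is below $e^{-2r}$ for large $r$. \qed

\end{document}
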